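# Critical Halting Rates for Value Iteration on Linear Equations with Min and Max Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study linear equations with min and max operators (LEMMs). Chatterjee et al. [2026] showed that Value Iteration (VI) can cycle on a halting LEMM, in which every mixed policy has spectral radius below one. We ask how small these spectral radii must be to force convergence.

First, with one binary operator, the threshold is exactly $(\sqrt5-1)/2$, however many states there are. This is the sharp stability margin for the discrete-time Kalman conjecture. Then, we show that with two operators no constant suffices: the threshold for $n$ states is asymptotic to $(\ln n)/n$. Finally, any number of further operators lowers it by a factor of at most $2+o(1)$. These constants allow operators to compare affine forms. When operators compare only variables, the orders $\Theta(1)$ and $\Theta((\log n)/n)$ are unchanged.

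## 1 Introduction

**Fixed-point problem.** We consider systems in $\mathbf x\in\mathbb R^n$ whose $i$-th equation is

$$x_i=\min_{(\mathbf q,b)\in\mathcal N(i)}(\mathbf q^{\mathrm T}\mathbf x+b)\qquad\text{or}\qquad x_i=\max_{(\mathbf q,b)\in\mathcal N(i)}(\mathbf q^{\mathrm T}\mathbf x+b),\tag{1}$$

where $\mathcal N(i)$ is a finite non-empty set of choices. A state is *affine* if it has one choice and *non-linear* otherwise. We call (1) an LEMM. It is *plain* if each choice of a non-linear state is a single variable $x_l$, which is the syntax of Chatterjee et al. [2025, 2026]. Extra affine states make any LEMM plain but alter its dynamics, so we treat both forms.

A policy selects one row $\mathbf q^{\mathrm T}$ per state. Let $\mathcal Q$ be the set of resulting matrices, and define the *halting rate*

$$\varrho^*=\max_{Q\in\operatorname{conv}(\mathcal Q)}\varrho(Q),$$

where $\varrho$ denotes the spectral radius. The LEMM is *halting* if $\varrho^*<1$.

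**Baseline: Non-negative Weights.** With non-negative weights, $\varrho^*$ acts as a discount factor. It equals the joint spectral radius of $\mathcal Q$ [Blondel and Nesterov, 2009], and VI converges whenever $\varrho^*<1$. Chatterjee et al. [2026] extend convergence to signed systems that still halt after taking absolute values. They also give a halting LEMM, with $\varrho^*$ close to one, on which VI cycles. This leads to our question: *How fast must a signed system halt for VI to converge?*

**Related Stability Problems.** Deducing global convergence from stable linearizations is the Markus–Yamabe problem, which has a negative answer [Cima et al., 1997]. For one scalar non-linearity it is the Kalman conjecture, which fails in discrete time already in dimension two [Heath et al., 2015]. The joint spectral radius bounds the rate of VI (see, e.g., Lee [2026]), but individual spectral radii do not bound it in general. For example, every linear combination of $E_{12}+E_{23}$ and $E_{21}-E_{32}$ is nilpotent, while their product has eigenvalue $1$. We are not aware of an earlier comparison of these quantities for signed families with independently chosen rows, or of a sharp margin for the Kalman conjecture.

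**Our Contributions.** The results are collected in Fig. 1.

(1) **One operator:** With one binary non-linear state, VI converges if $\varrho^*<\varphi:=(\sqrt5-1)/2$, and it can cycle at $\varrho^*=\varphi$ (Theorem 3).

(2) **Several operators:** With $k\ge2$ non-linear states, the critical rate is $\Theta((\log n)/n)$, for plain LEMMs as well. For general LEMMs with $k=n^{o(1)}$, it is asymptotic to $(\ln n)/n$ (Theorem 8).

(3) **Signed matrix families:** For real $n\times n$ families with independently chosen rows, the largest ratio of the joint spectral radius to $\varrho^*$ is $\Theta(n/\log n)$ (Corollary 9).

| Non-linear states | Critical rate | Critical rate, plain LEMMs | Reference |
|---|---|---|---|
| One, with two choices | $\varphi$ | in $[\varphi,\sqrt\varphi]$ | Thm. 3 |
| Two | $\sim(\ln n)/n$ | $\sim\frac32(\ln n)/n$ | Thm. 8 |
| $2\le k\le n^{o(1)}$ | $\sim(\ln n)/n$ | $\Theta((\log n)/n)$ | Thm. 8 |
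| Unrestricted | $\Theta((\log n)/n)$ | $\Theta((\log n)/n)$ | Thm. 8 |

Figure 1: *The halting rate below which VI always converges. For non-negative weights it is $1$.*

## 2 Preliminaries

### 2.1 Basic Notation

We write $|A|$ for the entrywise absolute value of a matrix. The Bellman operator $\mathcal T$ is the right-hand side of (1), and VI is the iteration $\mathbf u^{(t+1)}=\mathcal T(\mathbf u^{(t)})$.

Giving every choice of every state its own affine state produces the *plain expansion* of an LEMM. Its policy matrices are block anti-diagonal, so its halting rate is $\sqrt{\varrho^*}$. Two of its VI steps perform one original step. In particular, the following result extends from plain LEMMs to (1).

**Proposition 1** (Chatterjee et al. [2025, Lemma 6]). *A halting LEMM has exactly one solution $\mathbf x^*$.*

### 2.2 Critical Rates

We say that VI *converges* if it tends to $\mathbf x^*$ from every initial vector. Let $\gamma(n,k)$ be the infimum of $\varrho^*$ over halting LEMMs with at most $n$ states, at most $k$ of them non-linear, on which VI does not converge. Define $\gamma_{\rm plain}(n,k)\ge\gamma(n,k)$ likewise.

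A difference of two maxima, or of two minima, lies between the smallest and largest differences of their arguments. Hence the error $\mathbf e_t=\mathbf u^{(t)}-\mathbf x^*$ satisfies

$$\mathbf e_{t+1}=Q^{(t)}\mathbf e_t\qquad\text{for some }Q^{(t)}\in\operatorname{conv}(\mathcal Q).\tag{2}$$

### 2.3 Transfer Matrices

List the $k$ non-linear states first, and let $E$ consist of the first $k$ columns of $I$. Fix $Q_0\in\mathcal Q$. For $Q\in\mathcal Q$, let $C_Q$ consist of the first $k$ rows of $Q-Q_0$, and put

$$F_Q(z)=zC_Q(I-zQ_0)^{-1}E=\sum_{t\ge1}F_{Q,t}\,z^t.$$

For every complex diagonal $k\times k$ matrix $D$, Sylvester's identity gives

$$\det\big(I-z(Q_0+EDC_Q)\big)=\det(I-zQ_0)\,\det\big(I-DF_Q(z)\big).\tag{3}$$

If $D$ has entries in $[0,1]$, then $Q_0+EDC_Q\in\operatorname{conv}(\mathcal Q)$. If all non-linear states are binary and $Q$ makes the choices opposite to $Q_0$, these matrices exhaust $\operatorname{conv}(\mathcal Q)$. Power series act on sequences by convolution, so $z$ is a delay of one step.

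## 3 LEMMs with One Non-linear State

### 3.1 Divergence of Value Iteration

**Example 1** (A cycle at rate $\varphi$). Consider the following member of the family of Lozi [1978]:

$$x_1=\max\{2\varphi x_1-\varphi^2x_2-\sqrt5,\ -2\varphi x_1-\varphi^2x_2-\sqrt5\},\qquad x_2=x_1.$$

As checked in Section A, its halting rate is $\varphi$, and VI follows the cycle

$$(0,1)\to(-\varphi^{-2},0)\to(1,-\varphi^{-2})\to(0,1).$$

### 3.2 Convergence Analysis of Value Iteration

No number of additional affine states improves on Example 1. To show this we use the multiplier method of Willems and Brockett [1968]. Obstructions to such multipliers at roots of unity are known [Zhang et al., 2022]. The next inequality shows that a two-term multiplier always exists below $\varphi$.

**Lemma 2** (Multiplier inequality). *Let $0\le b<1$, $|z|=1$ and $|v|<\varphi$, and put $\omega=\varphi z\,\frac{b+v}{1+bv}$. Then*

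$$\operatorname{Re}\Big[(1-bz)\Big(\frac{1+\omega}{1-\omega}\Big)^2\Big]>0.$$

**Theorem 3** (Critical Rate for One Operator).

1. ***Kalman margin:*** *Let $A$ be a real matrix and $\mathbf g,\mathbf c$ real vectors with $\varrho(A+d\,\mathbf g\mathbf c^{\mathrm T})<\varphi$ for all $d\in[0,1]$. Let $h:\mathbb R\to\mathbb R$ be non-decreasing and $1$-Lipschitz, with $h(0)=0$. Then every trajectory of $\mathbf e_{t+1}=A\mathbf e_t+\mathbf g\,h(\mathbf c^{\mathrm T}\mathbf e_t)$ tends to zero.*
2. ***VI Convergence:*** *If an LEMM has one non-linear state, with two choices, and $\varrho^*<\varphi$, then VI converges.*
3. ***VI Divergence:*** *VI can cycle on such an LEMM with $\varrho^*=\varphi$, and on a plain one with $\varrho^*=\sqrt\varphi$.*

The proofs are in Section B.

## 4 LEMMs with Several Non-linear States

### 4.1 Divergence of Value Iteration

With two operators, we can place the mutually inverse filters

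$$G_\pm(z)=\Big(\frac{1\pm\gamma z}{1\mp\gamma z}\Big)^m$$

between them. Under a fixed policy the filters cancel. During VI, each operator keeps only the peak of its input, so they do not cancel. This exploits the gap between time-invariant and time-varying perturbations familiar from robust control [Poolla and Tikku, 1995].

**Example 2** (A cycle at rate about $(\ln n)/n$). Consider the following $2m+2$ equations, where $1\le j\le m$:

$$\begin{aligned}
\xi_j&=\gamma\xi_j+x+2\gamma\sum_{i<j}\xi_i,& y&=\max\Big\{0,\ \gamma\Big(x+2\gamma\sum_i\xi_i\Big)-\beta_+\Big\},\\
\eta_j&=-\gamma\eta_j+y-2\gamma\sum_{i<j}\eta_i,& x&=\max\Big\{0,\ \gamma\Big(y-2\gamma\sum_i\eta_i\Big)-\beta_-\Big\}.
\end{aligned}$$

The halting rate is exactly $\gamma$. Each filter turns a unit spike into a peak of height roughly $e^{2m\gamma}$, which offsets the factor $\gamma$ once $2m\gamma\approx\ln n$. For suitable biases, a spike then travels between $x$ and $y$ forever. Section A gives the certificate and a plain version.

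### 4.2 Convergence Analysis of Value Iteration

**Diagonal rescaling.** Chatterjee et al. [2026] rescale the matrices $|Q|$, which need not halt here. We instead take absolute values after summing over paths through $Q_0$, and set

$$N_Q=\sum_{t\ge1}|F_{Q,t}|.$$

The following is a small-gain argument of a standard kind [Khammash and Pearson, 1991].

**Lemma 4** (Small gain). *Suppose that the LEMM is halting and $\varrho(N_Q)<1$ for all $Q\in\mathcal Q$. Then products of $t$ matrices from $\operatorname{conv}(\mathcal Q)$ decay geometrically in $t$, uniformly. In particular, VI converges.*

**From spectral radii to gains.** We first extend the halting condition to complex mixtures of policies, by the Bernstein–Walsh argument.

**Lemma 5** (Complex policies). *Let $0<\tau\le1$ and $Q\in\mathcal Q$. If $D$ is complex diagonal with $|D_{ii}|\le\tau^2/4$, then $\varrho(Q_0+EDC_Q)\le e^\tau\varrho^*$.*

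Next we remove signs. Rump [2003] proved the following lemma with a factor $O(k)$, which would lose our logarithm when $k$ is of order $n$. Our proof maximizes a product of linear forms, as in the proof by Ortega-Moreno [2022] of the complex plank theorem of Ball [2001].

**Lemma 6** (Removing signs). *Let $A\in\mathbb C^{k\times k}$, and suppose that $\det(I-DA)\ne0$ for every complex diagonal $D$ with $|D_{ii}|\le\delta$. Then $\varrho(|A|)\le5\sqrt k\,(2+\ln k)/\delta$.*

These lemmas control $F_Q(z)$ at each $z$ separately, but VI mixes frequencies. The key step is that the entries of $F_Q$ share a denominator. This lets us bound all of them, on a whole circle, in terms of a single point.

**Lemma 7** (Gain bound). *Let $\varrho^*<\gamma$, $0<\tau\le1$ and $r=e^{2\tau}\gamma\le1/2$. For every $Q\in\mathcal Q$,*

$$\varrho(N_Q)\le20\,\tau^{-3}\sqrt k\,(2+\ln k)\cdot r\cdot e^{nr+4nr^2}.$$

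*For a plain LEMM with $k\le2$, the middle factor $r$ can be replaced by $r^{3/2}$.*

**Theorem 8** (Critical Rate for Several Operators). *For all sufficiently large $n$ and all $2\le k\le n$, the following hold.*

1. ***VI Convergence:***
$$\gamma(n,k)\ge\frac{\ln(n/\sqrt k)-6\ln\ln n}{n},\qquad\gamma_{\rm plain}(n,2)\ge\frac{\frac32\ln n-6\ln\ln n}{n}.$$
2. ***VI Divergence:*** *Two binary max states already give*
$$\gamma(n,k)\le\frac{\ln n+2\ln\ln n}{n},\qquad\gamma_{\rm plain}(n,k)\le\frac{\frac32\ln n+2\ln\ln n}{n}.$$

This yields a signed counterpart of Proposition 7 of Chatterjee et al. [2026].

**Corollary 9** (Signed Cartesian Families). *Every finite family of real $n\times n$ matrices with independently chosen rows has joint spectral radius at most $(2+o(1))\frac n{\ln n}\varrho^*$. Some such families, with $\varrho^*>0$, have joint spectral radius at least $(1-o(1))\frac n{\ln n}\varrho^*$.*

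The proofs are in Section C.

## 5 Discussion and Limitation

For signed LEMMs, the halting rate does not behave like a discount factor. One binary operator requires a fixed margin, given by the golden ratio. From two operators on, the required rate tends to zero, and its order is set by the number of states. The examples are easy to solve by enumerating at most four policies, so the obstruction belongs to VI itself.

We have not determined every constant. When $k$ is polynomial in $n$, our bounds on $\gamma(n,k)$ differ by a factor of up to $2+o(1)$. For plain LEMMs, the leading constant is determined only for $k=2$. We also leave open the critical halting rate of Policy Iteration.

## A Certificates for Counterexamples

### A.1 Certificate for Example 1

The mixed policies have characteristic polynomials $\lambda^2-2d\varphi\lambda+\varphi^2$ with $d\in[-1,1]$. All their roots have modulus $\varphi$. The three steps of the cycle are the identities $\varphi^2+\sqrt5=\varphi^{-2}$, $\ 2/\varphi-\sqrt5=1$ and $2\varphi+1=\sqrt5$.

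### A.2 Certificate for Example 2

**Parameters.** Let $n$ be large and $m=\lfloor(n-6)/2\rfloor$. Put $\kappa=1$ in this subsection and $\kappa=3/2$ in the next. Let $p$ be the least even integer with

$$a:=p+\tfrac12\ge\kappa\ln n+\ln\ln n,$$

and set $\gamma=a/(2m)$. Then $\gamma\le(\kappa\ln n+2\ln\ln n)/n$.

**Halting rate.** Let $Q_0$ select both zero choices, and let $Q$ select the others. Up to reordering, $Q_0$ is triangular with diagonal entries in $\{0,\pm\gamma\}$. The matrix $F_Q$ has zero diagonal and off-diagonal entries $\gamma zG_\pm(z)$. Hence $\det(I-DF_Q)=1-d_1d_2\gamma^2z^2$ for $D=\operatorname{diag}(d_1,d_2)$, and (3) gives $\varrho^*=\gamma$.

**An isolated peak.** Write $G_\pm(z)=\sum_t(\pm1)^tg_tz^t$, and let $L\in\{2p+2,2p+3\}$. Coefficientwise, $(1+\gamma z)^{2m}\le G_+(z)\le(1-\gamma z)^{-2m}$. Thus

$$g_t=\frac{a^t}{t!}\big(1+O(a^2/m)\big)\quad(0\le t<L),\qquad\sum_{t\ge L}g_t\le2^{-L}G_+(2)=O\big((e/2)^{2a}\big).$$

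The sequence $a^t/t!$ peaks at $t=p$, with value $\Theta(e^a/\sqrt a)$. Every other term is at most $1-\frac1{2p+2}$ times this value. Define the periodizations

$$\bar g^\pm_t=\sum_{s\ge0,\ s\equiv t\ (\mathrm{mod}\ L)}(\pm1)^sg_s.$$

Since $p$ is even and $(e/2)^2<e$, there is an absolute constant $c>0$ such that

$$\bar g^\pm_p-\bar g^\pm_t\ge\Delta:=c\,e^aa^{-3/2}\qquad\text{whenever }t\not\equiv p\pmod L.\tag{4}$$

**The cycle.** Take $L=2p+2$ and $\beta_\pm=\gamma\bar g^\pm_p-1$. For large $n$ we have $\gamma\Delta\ge c\ln n/\sqrt a\ge1$.

Let $x(t)$ be $1$ at multiples of $L$ and $0$ otherwise, and let $y(t)=x(t-p-1)$. Let $\xi_j(t)$ and $\eta_j(t)$ be the periodic solutions of their stable linear recurrences with these inputs.

The $j$-th stage multiplies the signal $x+2\gamma\sum_{i<j}\xi_i$ by $1+\frac{2\gamma z}{1-\gamma z}=\frac{1+\gamma z}{1-\gamma z}$. The same holds for $\eta$ with $-\gamma$ in place of $\gamma$. Hence

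$$x(t)+2\gamma\sum_i\xi_i(t)=\bar g_t^+,\qquad y(t)-2\gamma\sum_i\eta_i(t)=\bar g^-_{t-p-1}.$$

By (4), $\max\{0,\gamma\bar g_t^\pm-\beta_\pm\}$ is $1$ for $t\equiv p$ and $0$ otherwise. So the two max updates return exactly $y(t+1)$ and $x(t+1)$. This is a non-constant periodic orbit of VI.

### A.3 A Plain Version of Example 2

Keep the equations of $\xi_j$, and denote their right-hand sides by $\Xi_j$. In the equations of $\eta_j$, replace $y$ by $y-w'$. Complete the system to $2m+6\le n$ states by

$$\begin{aligned}
w&=\beta_+-2\gamma\sum_j\Xi_j,& w'&=w,& y&=\max\{w,x\},\\
s&=\gamma^3\Big(y-w'-2\gamma\sum_j\eta_j\Big)-\beta_-,& o&=0,& x&=\max\{o,s\}.
\end{aligned}$$

Let $Q_0$ select $w$ and $o$. It is again triangular up to reordering, with diagonal entries in $\{0,\pm\gamma\}$. For the opposite policy, $F_Q$ has zero diagonal and off-diagonal entries $zG_+$ and $\gamma^3z^2G_-$. Thus $\det(I-DF_Q)=1-d_1d_2\gamma^3z^3$, and $\varrho^*=\gamma$.

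Take $L=2p+3$, $\beta_+=\bar g_p^+-\Delta$ and $\beta_-=\gamma^3\Delta\bar g_p^--1$. Since $\kappa=3/2$, we have $\gamma^3\Delta^2\ge c^2\ln^2n\ge1$.

Let $x$ be the unit spike train of period $L$, and follow the periodic response around the loop. We have $w(t)=\beta_+-2\gamma\sum_j\xi_j(t)$, so

$$y(t+1)-w'(t+1)=\max\{0,\bar g_t^+-\beta_+\}.$$

By (4), $y-w'$ is a spike of height $\Delta$ at times $t\equiv p+1$. By (4) again, $s(t)=1$ for $t\equiv2p+2$, and $s(t)\le1-\gamma^3\Delta^2\le0$ otherwise. The next update reproduces $x$, so VI cycles.

## B Missing Proofs for One Non-linear State

*Proof of Lemma 2.* Put $P=(1+\omega)/(1-\omega)$, so that $\operatorname{Re}P>0$. The function $v\mapsto(1-bz)P^2$ is analytic and non-constant. By the minimum principle, it suffices to prove the non-strict inequality.

Write $1-bz=se^{-i\theta}$ with $s>0$ and $|\theta|<\pi/2$. We need $|2\arg P-\theta|\le\pi/2$. By conjugating $z$ and $v$, it suffices to prove $\arg P\le\psi:=\pi/4+\theta/2$. Put $S=\sin\psi>0$ and $C=\cos\psi>0$. Since $\tan\arg P=2\operatorname{Im}\omega/(1-|\omega|^2)$, our goal is

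$$|\omega+iC/S|\le1/S.$$

The point $(b+v)/(1+bv)$ lies in the disc with center and radius

$$c_0=\frac{b(1-\varphi^2)}{1-b^2\varphi^2},\qquad r_0=\frac{\varphi(1-b^2)}{1-b^2\varphi^2}.$$

It therefore suffices that $|\varphi c_0z+iC/S|\le1/S-\varphi r_0$. The right-hand side is positive, and squaring gives the equivalent inequality

$$2\varphi c_0C\operatorname{Im}z+2\varphi r_0\le\big(1-\varphi^2(c_0^2-r_0^2)\big)S.$$

Here $c_0^2-r_0^2=(b^2-\varphi^2)/(1-b^2\varphi^2)$. Multiply by $(1-b^2\varphi^2)/\varphi^2$, and use $1-\varphi^2=\varphi$ and $\varphi^2+\varphi^{-2}=3$. The inequality becomes

$$2Cb\operatorname{Im}z+2(1-S)(1-b^2)\le S.$$

Now $b\operatorname{Im}z=s\sin\theta=s(2S^2-1)$, and $1-b^2=s(2\cos\theta-s)=s(4SC-s)$. In particular, $0<s<4SC$. With $t=1-S\in(0,1)$, we must show that

$$g(s):=2ts^2-2C(1-2t^2)s+S\ge0.$$

- If $t\ge1/\sqrt2$, all three terms are non-negative.
- If $5/36\le t\le1/\sqrt2$, use $C^2=t(2-t)$ to write the discriminant of $g$ as $4t^2\big[1-4t(2-t)(1-t^2)\big]$. The function $4t(2-t)(1-t^2)$ is log-concave. Its values at the two endpoints are $1340\cdot1271/1296^2>1$ and $2\sqrt2-1>1$. So the discriminant is negative.
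- If $t\le5/36$, then $1-8t+6t^2>0$. This says that the minimizer $C(1-2t^2)/(2t)$ of $g$ exceeds $4SC$. Hence $g(s)\ge g(4SC)=S(1-4C^2)^2\ge0$. ∎

*Proof of Theorem 3.* (1) Let $H(z)=1-z\,\mathbf c^{\mathrm T}(I-zA)^{-1}\mathbf g$. Then

$$\frac{\det(I-z(A+d\,\mathbf g\mathbf c^{\mathrm T}))}{\det(I-zA)}=1-d+dH(z).$$

So $H$ is analytic and omits $(-\infty,0]$ on a neighborhood of $|z|\le1/\varphi$.

Let $P(u)=\sqrt{H(u/\varphi)}$ be the principal root, and let $\omega=(P-1)/(P+1)$. Then $\omega(0)=0$ and $|\omega|<1$ on the closed unit disc. Hence $B(u)=\omega(u)/u$ also has modulus below one there, and $b=B(0)$ is real. By the Schwarz lemma, $v=(B-b)/(1-bB)$ satisfies $|v(\varphi z)|<\varphi$ for $|z|=1$.

Put $M(z)=1-|b|z$. If $b\ge0$, Lemma 2 gives $\operatorname{Re}(MH)>0$ on the unit circle. If $b<0$, apply it to $(-b,\bar z,-\bar v)$. This replaces $\omega$ by $-\bar\omega$ and $P$ by $1/\bar P$, which has the same argument as $P$. Thus $\operatorname{Re}(\bar MH)>0$, and so $\operatorname{Re}(H/M)>0$, on the unit circle. In either case, let $\delta>0$ be the minimum of the relevant real part.

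Along a trajectory, put $s_t=\mathbf c^{\mathrm T}\mathbf e_t$, $y_t=h(s_t)$ and $w_t=s_t-y_t$. Then

$$Hy=\varepsilon-w,\qquad\text{where }\varepsilon_t=\mathbf c^{\mathrm T}A^t\mathbf e_0\text{ is square-summable}.$$

Let $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ denote the Euclidean inner product and norm over $0\le t\le T$. Both $y_t$ and $w_t$ are non-decreasing functions of $s_t$ that vanish at zero. Set $y_{-1}=w_{-1}=0$, and apply the rearrangement inequality to the two cyclic shifts of $\{-1,\dots,T\}$. It bounds both $\langle y,zw\rangle_T$ and $\langle zy,w\rangle_T$ by $\langle y,w\rangle_T$, which is non-negative. Hence

$$\langle y,Mw\rangle_T\ge0,\qquad\langle My,w\rangle_T\ge0.$$

If $b\ge0$, causality and Parseval's identity give

$$\delta\|y\|_T^2\le\langle y,MHy\rangle_T\le\langle y,M\varepsilon\rangle_T\le2\|y\|_T\|\varepsilon\|_2.$$

If $b<0$, they give

$$\delta\|My\|_T^2\le\langle My,(H/M)My\rangle_T\le\|My\|_T\|\varepsilon\|_2.$$

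Since $|b|<1$, the sequence $y$ is square-summable in both cases. As $\varrho(A)<1$, we conclude that $\mathbf e_t\to0$.

(2) The non-linear update is its first choice plus $\max\{0,\mathbf c^{\mathrm T}\mathbf x+\beta\}$, or the corresponding minimum. After subtracting $\mathbf x^*$, VI has the form in (1), and the matrices $A+d\,\mathbf g\mathbf c^{\mathrm T}$ are the mixed policies.

(3) Use Example 1 and its plain expansion. ∎

## C Missing Proofs for Several Non-linear States

We repeatedly use the identity $\varrho(A)=\limsup_t|\operatorname{tr}A^t|^{1/t}$.

*Proof of Lemma 4.* Row $i$ of $N_Q$ depends only on row $i$ of $Q$. Choose $Q$ to maximize the coordinate sum of $\mathbf v=(I-N_Q)^{-1}\mathbf 1\ge\mathbf 1$. Then $N_{Q'}\mathbf v\le\mathbf v-\mathbf 1$ for every $Q'\in\mathcal Q$, since switching to a violating row would increase $\mathbf v$. By continuity, there are $\sigma>1$ and $\theta<1$ with $\sigma\varrho(Q_0)<1$ and

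$$\sum_t\sigma^t|F_{Q',t}|\,\mathbf v\le\theta\mathbf v\qquad\text{for all }Q'\in\mathcal Q.$$

Write any trajectory of the form (2) as $\mathbf e_{t+1}=Q_0\mathbf e_t+E\mathbf y_t$. Then $|y_{t,i}|\le\max_{Q'}|(C_{Q'}\mathbf e_t)_i|$, and

$$C_{Q'}\mathbf e_t=C_{Q'}Q_0^t\mathbf e_0+\sum_{j=1}^tF_{Q',j}\,\mathbf y_{t-j}.$$

Thus $Y_T=\max_{t\le T,\,i}\sigma^t|y_{t,i}|/v_i$ satisfies $Y_T\le O(\|\mathbf e_0\|)+\theta Y_T$. It follows that $\mathbf y_t$, and then $\mathbf e_t$, are $O(\sigma^{-t}\|\mathbf e_0\|)$. The constants do not depend on the sequence $Q^{(t)}$. ∎

*Proof of Lemma 5.* The distances from $2D_{jj}-1$ to $\pm1$ sum to at most $2+\tau^2\le2\cosh\tau$. This describes an ellipse, so

$$2D_{jj}-1=a_j\cosh\tau+i\,b_j\sinh\tau$$

for real $a_j,b_j$ with $a_j^2+b_j^2\le1$. Put $D_{jj}(\theta)=(1+a_j\cos\theta+b_j\sin\theta)/2$. These entries lie in $[0,1]$ for real $\theta$, and $D(i\tau)=D$.

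Hence $\operatorname{tr}(Q_0+ED(\theta)C_Q)^t$ is a trigonometric polynomial of degree at most $t$, bounded by $n(\varrho^*)^t$ on the real line. By the maximum principle, its modulus at $i\tau$ is at most $n(e^\tau\varrho^*)^t$. Take $t$-th roots. ∎

*Proof of Lemma 6.* Assume $\lambda=\varrho(|A|)>0$. The hypothesis passes to principal submatrices and is invariant under diagonal similarity. By the Perron–Frobenius theorem, we may therefore assume that every row of $|A|$ sums to $\lambda$. Let $m=\lceil1+\ln k\rceil$, and define on $\mathbb C^k$

$$\Phi(\mathbf x)=\sum_l\ln|(A\mathbf x)_l|-\frac1{2m}\sum_j|x_j|^{2m}.$$

This function is upper semicontinuous, is finite somewhere, and tends to $-\infty$ at infinity. Let $\mathbf x$ be a maximizer. Differentiating along the ray through $\mathbf x$ gives $\sum_j|x_j|^{2m}=k$, so $|x_j|\le\sqrt e$ for all $j$.

Fix a row $l$. Choose $\mathbf h$ with all $|h_j|=1/(m\sqrt k)$ and $(A\mathbf h)_l=\lambda/(m\sqrt k)$. We average $\Phi(\mathbf x+e^{i\theta}\mathbf h)$ over $\theta$.

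By Jensen's formula, the mean of $\ln|\alpha+e^{i\theta}\beta|$ is $\ln\max\{|\alpha|,|\beta|\}$. So the first sum in $\Phi$ increases by at least $\ln\big(|(A\mathbf h)_l|/|(A\mathbf x)_l|\big)$.

The mean of $\sum_j|x_j+e^{i\theta}h_j|^{2m}$ equals

$$\sum_j\sum_{s=0}^m\binom ms^2|x_j|^{2(m-s)}|h_j|^{2s}\le\sum_j\Big(|x_j|^2+\frac1{mk}\Big)^m\le k\Big(1+\frac1{mk}\Big)^m\le k+2.$$

Here we used $\binom ms\le m^s$ and then Minkowski's inequality. So the penalty in $\Phi$ increases by at most $1$.

Maximality now gives $|(A\mathbf x)_l|\ge\lambda/(em\sqrt k)$ for every $l$. The choice $D_{ll}=x_l/(A\mathbf x)_l$ makes $I-DA$ singular and has $|D_{ll}|\le e^{3/2}m\sqrt k/\lambda$. Therefore $\delta<5(2+\ln k)\sqrt k/\lambda$. ∎

*Proof of Lemma 7.* Put $R=e^{-\tau}/\gamma$ and $K=20\tau^{-2}\sqrt k(2+\ln k)$. By (3) and Lemmas 5 and 6,

$$\varrho(|F_Q(z)|)\le K\qquad\text{for }|z|=R.\tag{5}$$

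**Reflecting zeros.** A non-zero entry of $F_Q$ has the form $f(z)=zp(z)/\det(I-zQ_0)$, where $p$ is a real polynomial of degree less than $n$. In the numerator of $f(Ru)/u$, replace every factor $u-\zeta$ with $|\zeta|<1$ by $1-\bar\zeta u$. This produces a function

$$\hat f(u)=c\prod_{j=1}^n\frac{1-\alpha_ju}{1-\beta_ju},\qquad|\alpha_j|\le1,\quad|\beta_j|<1,$$

such that $|f(Ru)|\le|u|\,|\hat f(u)|$ for $|u|\le1$, with equality for $|u|=1$. The $\beta_j$ are the eigenvalues of $RQ_0$, so they are the same for all entries.

Let $\hat F$ be the matrix of the functions $\hat f$, with zero entries left unchanged. The function $\operatorname{tr}(|\hat F(u)|^t)$ is a sum of moduli of analytic functions, hence subharmonic. By (5), it is at most $kK^t$ on the unit circle, and therefore also inside it. Thus

$$\varrho(|\hat F(u)|)\le K\qquad\text{for }|u|\le1.\tag{6}$$

**One point dominates the circle.** The sums $\alpha=\sum_j\alpha_j$ and $\beta=\sum_j\beta_j$ are real and lie in $[-n,n]$. For $|u|\le r\le1/2$,

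$$\Big|\ln|\hat f(u)|-\ln|c|-(\beta-\alpha)\operatorname{Re}u\Big|\le2nr^2.$$

Moreover,

$$|\beta-\alpha|\le n+(\beta-\alpha)\beta/n,$$

because this holds at $\alpha=\pm n$, the left side is convex in $\alpha$, and the right side is affine. The point $u_0=r\beta/n$ does not depend on the entry, and the last two displays give

$$\max_{|u|=r}|\hat f(u)|\le e^{nr+4nr^2}\,|\hat f(u_0)|.$$

The circle $|u|=r$ corresponds to $|z|=e^\tau$. Cauchy's estimates and $\sum_{t\ge1}e^{-\tau t}\le1/\tau$ yield, entrywise,

$$N_Q\le\tau^{-1}\,r\,e^{nr+4nr^2}\,|\hat F(u_0)|.\tag{7}$$

Together with (6), this proves the first claim.

**Plain systems.** Here the $(i,j)$ entry of $F_{Q,1}=C_QE$ vanishes unless $x_j$ is a choice of state $i$. A cycle of such choices among non-linear states would give a policy with eigenvalue $1$.

So for $k=2$, both diagonal entries of $F_Q$ and at least one off-diagonal entry vanish to second order at zero. These entries satisfy $|f(Ru)|\le|u|^2|\hat f(u)|$, and they gain an extra factor $r$ in (7). A diagonal similarity splits the off-diagonal gain equally, so that every entry gains at least $\sqrt r$. For $k=1$, the only entry gains $r$. ∎

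*Proof of Theorem 8.* (1) Pad the system to $n$ states with equations $x_i=0$. If it has no non-linear state, VI converges because it is halting. Otherwise, let $\gamma$ be the claimed lower bound, suppose that $\varrho^*<\gamma$, and apply Lemma 7 with $\tau=1/\ln n$. Then $r=O((\ln n)/n)$ and $nr+4nr^2=n\gamma+O(1)$.

In the general case,

$$\varrho(N_Q)=O\Big(\ln^3n\cdot\sqrt k\ln n\cdot\frac{\ln n}n\cdot\frac n{\sqrt k\,\ln^6n}\Big)=O\Big(\frac1{\ln n}\Big).$$

In the plain case with $k\le2$,

$$\varrho(N_Q)=O\Big(\ln^3n\cdot\Big(\frac{\ln n}n\Big)^{3/2}\cdot\frac{n^{3/2}}{\ln^6n}\Big)=O\Big(\frac1{\ln^{3/2}n}\Big).$$

The implied constants are absolute, so Lemma 4 applies for large $n$.

(2) This is proved in Sections A.2 and A.3. ∎

*Proof of Corollary 9.* Every positive multiple of such a family is the policy family of an LEMM. The proof of Theorem 8(1), with $k=n$, shows that its products decay geometrically once its halting rate is below $(\frac12\ln n-6\ln\ln n)/n$. The upper bound follows by homogeneity.

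For the lower bound, pad Example 2 to $n$ states. By (2), its cycle forces the joint spectral radius to be at least $1$, while its halting rate is $(1+o(1))(\ln n)/n$. ∎
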